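# Two Samples per Diverse Client Suffice to Learn Bounded-Fan-In Quantized Backbones of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning of early-exit networks trains one deep backbone and attaches private heads at several depths. Differences among clients are usually treated as a conflict to be managed. We show that they can make an intractable learning problem tractable.

We study backbones whose neurons have bounded fan-in and take values in a fixed finite set, a class that includes all Boolean circuits of fan-in two. Suppose the clients' linear heads have inverse-polynomial second moment in every direction, over the neurons of all layers. Suppose also that their input distributions are mixtures of polynomially many arbitrary domains. Our protocol, PairFed, then learns in polynomial time, at any depth, a polynomially larger backbone whose $j$-th exit linearly approximates every true neuron of depth at most $j$. Each client contributes two private inputs with noisy labels, which may be single bits. The learned backbone abstains on an $\varepsilon$ fraction of inputs and is accurate on every other input.

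The same holds for Gaussian sign classifiers on binary neurons when clients share an input distribution and their exits are known. For arbitrary heads, a diversity condition and bounded covariate shift give polynomial time up to logarithmic depth. One sample per client is insufficient if one-way functions exist, and efficient protocols that only average two-sample statistics need a number of rounds linear in the depth.

## 1 Introduction

Personalized Federated Learning (PFL) lets clients with little data share a backbone while keeping their own heads [2]. Early-exit networks (EENs) place heads at intermediate layers, so that inference can stop early [3]. Liu, Zhou, Fang and Tong [1] combine the two. They identify *client-wise heterogeneity* and *depth-wise interference* as the main obstacles, and obtain empirical gains by distilling across clients and bringing exits into training from shallow to deep. Their convergence theorem bounds gradient norms up to a heterogeneity term. It does not say whether the learned backbone is good.

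Can a federation *efficiently* learn a deep backbone that serves *every client at every exit*? There is reason for doubt. Small circuits compute pseudorandom functions [4, 5], so under standard assumptions identical clients cannot learn a general backbone from any polynomial amount of data. Federation appears to make matters worse, since clients label different inputs by different rules, and each may hold only a few samples.

Existing positive results do not cover this setting. Algorithms that need few samples per client learn linear representations [7, 8]. Algorithms that learn arbitrary deep circuits observe intermediate values, or a whole hierarchy of labels, on the same input [12, 13, 14].

In this paper, we show that heterogeneity itself can supply the missing supervision. Suppose each client's head is a common head plus a small independent perturbation on every neuron. Averaging labels erases the perturbation. Multiplying two labels *from the same client* preserves a multiple of $\sum_g g(x)g(x')$, where $g$ ranges over the hidden neurons. PairFed uses this signal to build the backbone one layer at a time, without ever identifying a neuron or a head. The main difficulty is that estimation errors multiply across layers. We remove this growth by combining error-correcting polynomials with abstention.

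We make three contributions.

- **Any depth.** For quantized backbones of bounded fan-in, diverse linear heads and inputs mixed from polynomially many arbitrary domains, two samples per client give polynomial-time learning of all exits (Theorem 1).
- **Nonlinear heads.** The result extends to Gaussian sign classifiers with known exits and a common input distribution (Theorem 2). For arbitrary heads that keep the neurons visible, and bounded covariate shift, the cost is polynomial up to logarithmic depth (Theorem 3).
- **Matching limits.** The second sample and the heterogeneity are both necessary if one-way functions exist (Theorem 4). Efficient averaging protocols need a number of rounds linear in the depth, and fail if the heterogeneity skips many consecutive layers (Theorem 5).

## 2 Related Work

**Personalized Federated Learning.** Statistical bounds for shared representations cover general function classes but assume that training can be solved [6]. Efficient algorithms exist for linear backbones [2], and for two-layer networks whose tasks depend on a few shared input directions [9]. Kong et al. [7] and Duchi et al. [8] recover a shared linear subspace by multiplying two independent estimates from each task. We use their statistic, applying it to learned nonlinear features at every depth.

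**Learning Deep Networks.** Two-layer networks with a full-rank vector output are learnable under nondegeneracy conditions on symmetric or Gaussian inputs [10, 11]. Layerwise methods learn certain random hierarchical models [15, 16]. For general circuits, Rivest and Sloan [12] use a teacher who labels each gate, and obtain a learner that abstains rather than errs. Chain-of-thought supervision provides similar information [13].

The closest result is Daniely's [14]. He shows that layerwise gradient descent learns label hierarchies of polynomial depth, including random majorities of the layers of an unknown circuit. Every training input carries all of its labels without noise, and he leaves weaker supervision for future work. In our setting an input carries one label and a task is seen on two inputs. Theorems 1 and 3 also allow noise, and no task has to be simple. His theorem covers threshold gates of unbounded fan-in and a standard training algorithm, which ours do not.

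**Techniques.** Alternating polynomial expansion with spectral compression follows Livni et al. [17]. Restoring signals after each layer goes back to von Neumann [18]. Discarding high-leverage inputs appears in [19, 20]. The proof of Theorem 3 uses the potential argument of low-degree multicalibration [21], and Theorem 5 applies a statistical-query argument [22] to a staircase of parities [23]. What is new is that this can be done for neurons that are never observed, and in Theorems 1 and 2 at a cost polynomial in the depth.

## 3 Problem Statement

**Backbone.** Fix a finite set $Q\subset[-1,1]$ and a fan-in $k$. Inputs lie in $X=Q^d$. A backbone is an acyclic network of $S$ neurons $g=G(g_1,\dots,g_k)$. Here $G:Q^k\to Q$ is any table, and each parent $g_i$ is an input coordinate or an earlier neuron. Input coordinates have depth $0$, and the backbone has depth $m$. The wiring and tables are unknown. We write $\mathbf g$ for the vector of all neurons and $\mathbf g_{\le j}$ for those of depth at most $j$.

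**Clients.** A client is a distribution $\nu$ on $X\times[-1,1]$, drawn independently from a population. It holds two independent samples $(x,y),(x',y')\sim\nu$. Its input distribution is $D_\nu$, and $D=\mathbb E D_\nu$. For a feature map $u:X\to\mathbb R^N$, put

$$
\mu_\nu(u)=\mathbb E_\nu[y\,u(x)],\qquad \Sigma(u)=\mathbb E_D[uu^\top],
$$

$$
M(u)=\mathbb E\big[\mu_\nu(u)\mu_\nu(u)^\top\big]=\mathbb E\big[yy'\,u(x)u(x')^\top\big].
$$

The server can estimate $\Sigma(u)$ and $M(u)$ by averaging over clients.

**Heterogeneity.** We use three quantities.

- A neuron $g$ is **$\tau$-visible**, for $0<\tau\le1$, if $M(\psi)\ge\tau^2(\mathbb E_D[g\psi])^2$ for every $\psi:X\to\mathbb R$. In words, whatever correlates with $g$ also correlates with some clients' labels.
- The **rank** of the population is the dimension of the span of the functionals $\psi\mapsto\mu_\nu(\psi)$.
- Its **covariate shift** is $\mathbb E\,\mathbb E_{x\sim D}[(D_\nu(x)/D(x))^2]$. This is at least $1$, with equality when all clients share an input distribution.

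**Proposition 1 (Diverse heads).**

(a) *Suppose $\mathbb E_\nu[y\mid x]=\langle a_\nu,\mathbf g(x)\rangle$ and $\mathbb E[a_\nu a_\nu^\top\mid D_\nu]\succeq\tau^2I$. Then every neuron is $\tau$-visible. If each $D_\nu$ is a mixture of the same $L$ distributions, the rank is at most $LS$.*

(b) *Let $Q=\{\pm1\}$ and let $I$ be a set of $w$ neurons. Suppose that with probability $\alpha$, independently of $D_\nu$, a client labels by $\operatorname{sign}\langle a,\mathbf g_I(x)\rangle$ for an independent standard Gaussian $a$. Then, however the other clients label, every neuron in $I$ is $\sqrt{2\alpha/(\pi w)}$-visible.*

Part (a) covers clients that use different exits, with nondegenerate heads at each exit. It also covers any common head with an inverse-polynomial independent perturbation on every neuron. The mixture components are arbitrary and unknown.

**Challenges.** No client can estimate its own head. Even collectively, $M$ exposes the neurons only through unknown linear combinations, so we cannot round an estimated neuron to $Q$. Finally, every estimate has inverse-polynomial error, which must survive polynomially many layers.

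**Scope.** We study polynomial-time learnability. Constants and exponents may depend on $k$ and $Q$, and are not optimized. Running time counts arithmetic operations and eigendecompositions. The learner is given bounds on the parameters in each theorem. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_D$ for the $L^2(D)$ norm, and $\|c\|_H^2=c^\top Hc$. Throughout, $\varepsilon,\beta\in(0,1)$.

## 4 Method

### 4.1 PairFed Overview

**Principles.** Suppose the current features linearly represent all neurons of depth below $j$. Their monomials of constant degree then represent all neurons of depth at most $j$. Expanding repeatedly would make the dimension doubly exponential in the depth, so we must compress after each step.

- Across clients, the matrix $M$ tells us which directions to keep.
- Across depths, the expansion contains polynomials that reduce an error $\delta$ to $O(\delta^4)$. Abstention limits how much compression can amplify that error.

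**Workflow.** Each round expands the current features, compresses them using fresh clients, and marks a small set of inputs for abstention. The result is the next block of the backbone.

### 4.2 Cross-Client Feature Extraction

The procedure $\mathrm{Extract}(u)$ has parameters $\lambda,\kappa\in(0,1]$ and an output width $R$. We pad $u$ with zeros if its dimension is at most $R$. Let $\xi=\tau^2\kappa^2/4$.

1. Obtain a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma(u)\|\le\lambda\xi$. Set $\hat H=\hat\Sigma+\lambda(1+\xi)I$ and $z=\hat H^{-1/2}u$.
2. Obtain a symmetric $\hat M$ with $\|\hat M-M(z)\|\le\xi$.
3. Let the columns of $W$ be the top $R$ orthonormal eigenvectors of $\hat M$. Return $z$, $\phi=W^\top z$, and $\omega=\phi^\top(W^\top\hat MW+\xi I)\phi$.

Since $\hat H\succeq\lambda I$, an estimate of $M(u)$ within $\lambda\xi$ suffices for step 2. One round therefore provides both estimates.

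For a neuron $g$, consider the ridge objective

$$
J(c)=\|g-c\cdot u\|_D^2+\lambda\|c\|^2 .
$$

Let $\bar c$ be its minimizer and $\bar g=\bar c\cdot u$. This is the predictor we could fit if $g$ were observed. The next lemma says that the extracted features approximately contain it.

**Lemma 1 (Regression on unobserved neurons).** *Suppose the $(R+1)$-st largest eigenvalue of $M(z)$ is at most $2\xi$. For every $\tau$-visible neuron $g$ there is a vector $v$ with $\|v\|\le1$ such that:*

(a) *$|v\cdot\phi(x)-\bar g(x)|\le2\kappa\|z(x)\|$ for every $x$, and $\|v\cdot\phi-\bar g\|_D\le2\kappa$;*

(b) *$\tau^2(v\cdot\phi(x))^2\le\omega(x)$ for every $x$.*

### 4.3 Depth-Wise Error Correction

Let $\Delta_0=k(4|Q|-1)$ and $\Delta=2\Delta_0+2|Q|$. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 2 (Restoring polynomials).** *There are a constant $C\ge1$, a polynomial $P_G$ of degree at most $\Delta_0$ for each table $G$, and a univariate polynomial $q$ of degree at most $\Delta$, all of weight at most $C$, with the following properties. For $s\in Q^k$, $t\in\mathbb R^k$ and $r=s-t$:*

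(a) *$|P_G(t)-G(s)|\le C\|r\|_\infty^4$ whenever $\|r\|_\infty\le1$;*

(b) *$(P_G(t)-G(s))^2\le C\sum_i(r_i^2+r_i^{2\Delta_0})$;*

(c) *$r_i^{2\Delta_0}\le Cr_i^2+r_i\,q(t_i)$ for every $i$.*

The algorithm never evaluates these polynomials, because it does not know which directions are neurons. It is enough that they lie in the expansion. If $P$ has degree at most $\Delta$ and $\|v_i\|\le1$ for all $i$, then for any feature vector $h$,

$$
P(v_1\cdot h,\dots,v_k\cdot h)=c\cdot(1,h)^{\otimes\Delta}\quad\text{with}\quad\|c\|\le\operatorname{weight}(P).\tag{1}
$$

Indeed, each monomial corresponds to a tensor product of $\Delta$ vectors of norm at most one.

### 4.4 Putting It Together

Set

$$
N=(1+d+R)^\Delta,\quad \Lambda=\sqrt{mN/\varepsilon},\quad \delta=\frac{\varepsilon}{6C\Lambda},\quad \kappa=\frac{\delta}{4\Lambda},\quad \lambda=\delta^8 .
$$

> **Algorithm 1: PairFed**
>
> Start with $A_0=X$ and $\phi_0=0\in\mathbb R^R$. For $j=1,\dots,m$:
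>
> 1. **Expand.** Set $u_j=\mathbf 1_{A_{j-1}}\,(1,x,\phi_{j-1})^{\otimes\Delta}$.
> 2. **Compress.** Run $\mathrm{Extract}(u_j)$ with fresh clients, obtaining $z$ and $\phi$.
> 3. **Abstain.** Set $A_j=\{x\in A_{j-1}:\|z(x)\|\le\Lambda\}$ and $\phi_j=\mathbf 1_{A_j}\phi$.
>
> Exit $j$ outputs $\phi_j(x)$ on $A_j$ and abstains elsewhere.

**Theorem 1 (Learning at any depth).** *Suppose every neuron is $\tau$-visible and the population has rank at most $R$. PairFed uses $m$ rounds, two samples per client, and $\operatorname{poly}(d,m,R,1/\tau,1/\varepsilon,\log(1/\beta))$ clients and time. With probability at least $1-\beta$:*

(i) *$D(A_j)\ge1-\varepsilon$ for every $j$;*

(ii) *for every $j$ and every neuron $g$ of depth at most $j$, there is a vector $v$ with $\|v\|\le1$ such that*

$$
|v\cdot\phi_j(x)-g(x)|\le\varepsilon\qquad\text{for every }x\in A_j .
$$

Part (ii) holds even for accepted inputs outside the support of $D$. The learner does not need to know which exit any client uses. All proofs are in the appendix.

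**Communication Cost.** Each client takes part once. It downloads the blocks built so far and uploads two $N\times N$ matrices. The server needs only their sums over clients.

**Computational Cost.** Exit $j$ evaluates $j$ blocks, each costing $O(N^2)$ operations. The learned backbone has one block per true layer, but its blocks are polynomially larger.

## 5 Theoretical Evaluation

### 5.1 Main Results

**Personalization.** Once the backbone is trained, a client needs only linear regression.

**Corollary 1.** *Suppose the conclusions of Theorem 1 hold. Consider a client with any input distribution and with $\mathbb E[y\mid x]=\langle a,\mathbf g_{\le j}(x)\rangle$. From $n\ge2$ new samples, least squares on $\phi_j$, clipped to $[-1,1]$, gives a predictor $\hat f$ with*

$$
\mathbb E\big[\mathbf 1_{A_j}(x)\,(\hat f(x)-\mathbb E[y\mid x])^2\big]\le O\!\Big(\frac{R\log n}{n}\Big)+8\varepsilon^2\|a\|_1^2 .
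$$

Averaged over the population, the abstention probability is at most $\varepsilon$. One backbone thus serves all such clients at all exits.

**Classification Exits.** Sign heads need not have low rank. We can still reach any depth when exits are known.

**Theorem 2.** *Let $Q=\{\pm1\}$ and let all clients draw inputs from the same arbitrary $D$. Suppose that for each $j$ the server can recruit clients who label by $\operatorname{sign}\langle a,\mathbf g_{\le j}(x)\rangle$, each with its own standard Gaussian $a$. Then conclusions (i) and (ii) of Theorem 1 can be achieved with $R=S$, with probability at least $1-\beta$. This takes two samples per client and $\operatorname{poly}(d,S,1/\varepsilon,\log(1/\beta))$ clients, rounds and time.*

**Arbitrary Heads.** The next result needs no rank bound, no knowledge of exits, and no model for the labels.

**Theorem 3.** *Suppose the covariate shift is at most $\chi$. From two samples per client and $\operatorname{poly}(d,2^m,\chi,1/\tau,1/\varepsilon,\log(1/\beta))$ clients and time, one can compute a feature map $\phi$ of polynomial size with the following property, with probability at least $1-\beta$. If a neuron $g$ has depth at most $m$, and $g$ and all its ancestor neurons are $\tau$-visible, then $\|g-v\cdot\phi\|_D^2\le\varepsilon$ for some $\|v\|\le1$.*

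By Proposition 1(b), it suffices that an inverse-polynomial fraction of clients use Gaussian sign heads on these neurons. All other clients may label arbitrarily. Here the guarantee is in mean square, and the learned network may have more than $m$ blocks.

### 5.2 Necessity of Individual Components

Take $Q=\{\pm1\}$, $k=2$, uniform inputs, and a backbone with output neuron $f$. In the population $\mathcal P_\alpha$, labels lie in $\{\pm1\}$ and

$$
\mathbb E_\nu[y\mid x]=\frac12f(x)+\frac1{2S}\sum_g a_g\,g(x).\tag{2}
$$

With probability $\alpha$ the $a_g$ are independent uniform signs. Otherwise they are all zero.

Proposition 1(a) gives $\tau=\sqrt\alpha/(2S)$ and rank at most $S$. The pooled labels have conditional mean $f/2$. After PairFed, one more round fits them by least squares on $\phi_m$ over the unit ball, and the sign of the fit predicts $f$ with error $O(\varepsilon)$. So for inverse-polynomial $\alpha$, every polynomial-size circuit is learnable in polynomial time from $\mathcal P_\alpha$.

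**The Second Sample and Heterogeneity.** Removing either one restores the classical hardness.

**Theorem 4.** *Assume one-way functions exist. Suppose either that each client has one sample, or that $\alpha=0$. Then no polynomial-time learner predicts $f$ on a fresh input with probability at least $2/3$ for all polynomial-size backbones.*

In particular, for $\alpha=1/d$ almost every client is unable to learn its task alone, although the federation can.

**Progressive Training.** An *averaging protocol* chooses, in each round, at most $U$ functions of a client's two samples with values in $[-1,1]$. It receives their expectations with arbitrary errors of size at most $\iota$. PairFed is such a protocol, with $U$ and $1/\iota$ polynomial.

**Theorem 5.** *For positive integers $m,w,\ell$ there is a distribution over backbones with $S=m$, depth $m$ and $d=mw$ with the following property. Run any $r$-round averaging protocol on $\mathcal P_1$, where $(r+1)\ell\le m$. For suitable valid answers, its output agrees with $f$ on at least two thirds of the inputs with probability at most*

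$$
(3rU/\iota^2+9)\,w^{-\ell}.
$$

*The same bound holds for every $r$ if $a_g$ is set to zero on $\ell$ consecutive layers.*

Take $w=m$ and $U,1/\iota\le m^c$ for an integer constant $c$. Choosing $\ell=3c+2$ shows that $\Omega(m)$ rounds are necessary, matching the $m+1$ rounds used above.

The second statement shows that no polynomial averaging protocol tolerates invisible stretches of unbounded length. Stretches of constant length are harmless, since they can be absorbed into tables of larger constant fan-in.

## 6 Conclusion

For quantized backbones of bounded fan-in, diversity among clients' heads can replace supervision of the hidden layers. When every neuron is visible and the population has polynomial rank, two noisy samples per client suffice at any depth, and one round per layer is optimal up to a constant among efficient averaging protocols.

The polynomials are large, and we make no claim about practical performance or about the gradient-based method of [1]. Two questions remain open here: whether Theorem 1 extends to dense real-valued ReLU layers, and whether the factor $2^m$ in Theorem 3 can be removed.

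## A Appendix

### A.1 Proof of Proposition 1

(a) We have $\mu_\nu(\psi)=\langle a_\nu,\mathbb E_{D_\nu}[\psi\mathbf g]\rangle$. Hence, for each neuron $g$,

$$
\mathbb E[\mu_\nu(\psi)^2\mid D_\nu]\ge\tau^2\|\mathbb E_{D_\nu}[\psi\mathbf g]\|^2\ge\tau^2(\mathbb E_{D_\nu}[\psi g])^2 .
$$

Averaging over $D_\nu$ and applying Jensen's inequality gives visibility. If the mixture components are $D_1,\dots,D_L$, every $\mu_\nu$ is a linear combination of the $LS$ functionals $\psi\mapsto\mathbb E_{D_i}[\psi g]$.

(b) For $s\in\{\pm1\}^w$, rotation invariance gives $\mathbb E[a\operatorname{sign}\langle a,s\rangle]=\sqrt{2/(\pi w)}\,s$. Let $\mathbb E'$ denote expectation over the Gaussian clients. For $g\in I$, independence gives $\mathbb E'[a_g\mu_\nu(\psi)]=\sqrt{2/(\pi w)}\,\mathbb E_D[g\psi]$. By Cauchy–Schwarz,

$$
M(\psi)\ge\alpha\,\mathbb E'[\mu_\nu(\psi)^2]\ge\frac{2\alpha}{\pi w}(\mathbb E_D[g\psi])^2.\qquad\square
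$$

### A.2 Proof of Lemma 1

Put $H=\Sigma(u)+\lambda I$. Step 1 of Extract gives $H\preceq\hat H\preceq H+2\lambda\xi I$. Since $2\xi\le\kappa$,

$$
H\preceq\hat H\preceq(1+\kappa)H,\qquad\Sigma(z)\preceq I.\tag{3}
$$

By Cauchy–Schwarz, the second inequality implies

$$
\|\mathbb E_D[\psi z]\|\le\|\psi\|_D\quad\text{for every }\psi.\tag{4}
$$

Neither (3) nor (4) uses the eigenvalue hypothesis.

Let $b=\mathbb E_D[gz]$ and $v=W^\top b$. Then $\|v\|\le\|b\|\le1$. Applying visibility to the functions $e\cdot z$ gives

$$
\tau^2bb^\top\preceq M(z)\preceq\hat M+\xi I.\tag{5}
$$

Evaluating (5) at the vector $W\phi(x)$ proves (b).

By Weyl's inequality, the $(R+1)$-st eigenvalue of $\hat M$ is at most $3\xi$. For a unit vector $e$ orthogonal to the columns of $W$, (5) therefore gives $\tau^2(e\cdot b)^2\le4\xi=\tau^2\kappa^2$. Thus $\|b-WW^\top b\|\le\kappa$.

The ridge solution is $\bar c=H^{-1}\mathbb E_D[gu]$. So $\bar g=(\Gamma b)\cdot z$, where $\Gamma=\hat H^{1/2}H^{-1}\hat H^{1/2}$. By (3), $I\preceq\Gamma\preceq(1+\kappa)I$, and hence $\|\Gamma b-b\|\le\kappa$. It follows that

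$$
v\cdot\phi-\bar g=(WW^\top b-\Gamma b)\cdot z,\qquad\|WW^\top b-\Gamma b\|\le2\kappa .
$$

Together with $\Sigma(z)\preceq I$, this proves (a). $\square$

### A.3 Proof of Lemma 2

For $a\in Q$, Hermite interpolation gives a polynomial $h_a$ of degree at most $4|Q|-1$ that equals $1$ at $a$, equals $0$ on the rest of $Q$, and has vanishing first three derivatives on $Q$. Define

$$
P_G(t)=\sum_{s'\in Q^k}G(s')\prod_{i=1}^k h_{s'_i}(t_i).
$$

For fixed $s$, the difference $P_G(s-r)-G(s)$ is a polynomial in $r$ whose monomials all have degree between $4$ and $\Delta_0$. This gives (a) and (b) for some constant.

For (c), let

$$
q(t)=-t^{2\Delta_0-1}\prod_{a\in Q}(t-a)^2 .
$$

For $s\in Q$, the quotient

$$
\frac{(s-t)^{2\Delta_0}-(s-t)q(t)}{(s-t)^2}
$$

is a polynomial in $t$ of even degree with leading coefficient $-1$. It is therefore bounded above, which is (c).

There are finitely many tables and points $s$, so one constant $C$ covers all these bounds and all the weights. $\square$

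### A.4 Proofs of Theorem 1 and Corollary 1

**Cost.** By construction $\|\phi_j\|\le\Lambda$ everywhere, so $\|u_j\|^2\le(1+d+\Lambda^2)^\Delta$. This bound does not grow with $j$. The map $u_j$ is fixed before the clients of round $j$ are drawn. Hoeffding's inequality, applied entrywise, shows that polynomially many clients make all the symmetrized estimates accurate with probability at least $1-\beta$. We condition on this event.

**Abstention.** By (3), $\mathbb E_D\|z\|^2\le N$. Markov's inequality gives $D(A_{j-1}\setminus A_j)\le N/\Lambda^2=\varepsilon/m$, which proves (i).

**Accuracy.** We prove (ii) with $\delta\le\varepsilon$ in place of $\varepsilon$, by induction on $j$. For $j=0$ there are no neurons to consider.

Let $g=G(g_1,\dots,g_k)$ have depth at most $j$. Each parent is an input coordinate or a neuron of depth at most $j-1$. So on $A_{j-1}$, each parent is within $\delta$ of a linear form in $(x,\phi_{j-1})$ with coefficient norm at most one. Put $\gamma=C\delta^4$. Lemma 2(a) and (1) give a vector $c_g$ with

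$$
\|c_g\|\le C,\qquad|c_g\cdot u_j(x)-g(x)|\le\gamma\quad\text{for all }x\in A_{j-1}.\tag{6}
$$

Consider the ridge objective $J$ for $g$ and $u_j$. Since $u_j$ vanishes outside $A_{j-1}$, inputs there contribute equally to $J(c_g)$ and $J(\bar c)$. Therefore

$$
\|c_g-\bar c\|_H^2=J(c_g)-J(\bar c)\le\gamma^2+\lambda C^2=2\gamma^2 .
$$

By (3), $\|c_g-\bar c\|_{\hat H}\le2\gamma$. Cauchy–Schwarz then gives

$$
|c_g\cdot u_j(x)-\bar g(x)|\le2\gamma\|z(x)\|\quad\text{for all }x.\tag{7}
$$

The vectors $\mu_\nu(z)$ span a space of dimension at most $R$. So $M(z)$ has rank at most $R$, and Lemma 1 applies. Combining Lemma 1(a), (7) and (6), for every $x\in A_j$,

$$
|v\cdot\phi_j(x)-g(x)|\le2\kappa\Lambda+2\gamma\Lambda+\gamma\le\frac\delta2+3C\Lambda\delta^4\le\delta .
$$

This closes the induction. The argument also works for any smaller $\delta$, with $\kappa$ and $\lambda$ defined from it as before. $\square$

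**Proof of Corollary 1.** We use [24, Theorem 11.3]. For labels in $[-1,1]$, clipped least squares over a linear space of dimension at most $R$ has expected squared error at most $O(R\log n/n)$ plus eight times the best squared approximation error in that space.

Apply this to the labels $y\mathbf 1_{A_j}(x)$. They give the same fit as $y$, because $\phi_j$ vanishes outside $A_j$. By Theorem 1(ii), their conditional mean is uniformly within $\varepsilon\|a\|_1$ of a linear form in $\phi_j$. $\square$

### A.5 Proof of Theorem 2

**Proof Outline.** We change only step 2 of Extract. In round $j$, let $w\le S$ be the number of neurons of depth at most $j$, and define

$$
K(x,x')=\frac1w\langle\mathbf g_{\le j}(x),\mathbf g_{\le j}(x')\rangle,
$$

$$
M_j(z)=\mathbb E[K(x,x')z(x)z(x')^\top]=\frac1w\sum_{g}\mathbb E_D[gz]\,\mathbb E_D[gz]^\top ,
$$

where the sum is over those $w$ neurons. This matrix has rank at most $S$. It dominates $\tau^2\mathbb E_D[gz]\mathbb E_D[gz]^\top$ for each of them, with $\tau^2=1/S$. These are the only properties of $M(z)$ used in Lemma 1 and in the induction of A.4. So it suffices to estimate $M_j(z)$ within $\xi=\delta^2/(64S\Lambda^2)$. In doing so we may use (6), which depends only on earlier rounds.

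**A convex loss.** The Gaussian sign identity gives $\mathbb E[yy'\mid x,x']=\sigma(K(x,x'))$, where $\sigma(t)=\frac2\pi\arcsin t$. Extend $\sigma$ continuously to $\mathbb R$ with slope $1$ outside $[-1,1]$. Its slope is everywhere at least $2/\pi$, and $|\sigma(s)-\sigma(t)|\le2\sqrt{|s-t|}$ for $|s-t|\le1$.

Let $\Phi(s)=\int_0^s\sigma$ and $\mathcal B(s,t)=\Phi(s)-\Phi(t)-\sigma(t)(s-t)$. Integrating the two bounds gives

$$
\mathcal B(s,t)\ge\frac{(s-t)^2}{\pi}\ \text{ always},\qquad\mathcal B(s,t)\le2|s-t|^{3/2}\ \text{ if }|s-t|\le1 .
$$

For a matrix $\Theta$, put $K_\Theta(x,x')=u_j(x)^\top\Theta u_j(x')$. Let $E$ be the event that both inputs lie in $A_{j-1}$. Since $K_\Theta=0$ outside $E$,

$$
\mathcal L(\Theta):=\mathbb E[\Phi(K_\Theta)-yy'K_\Theta]=\mathbb E[\mathbf 1_E\,\mathcal B(K_\Theta,K)]+\text{const}.
$$

Each client's loss is convex in $\Theta$, with a polynomial Lipschitz constant on the ball $\|\Theta\|_F\le C^2$. For convex $L_0$-Lipschitz losses on a ball of radius $\rho$, averaged projected stochastic gradient descent with $n$ samples has excess risk $O(L_0\rho\log(2/\beta')/\sqrt n)$ with probability at least $1-\beta'$ [25]. So polynomially many clients yield a matrix $\hat\Theta$ with excess risk at most $\delta^6$.

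**Accuracy.** By (6), the matrix $\Theta^*=\frac1w\sum_gc_gc_g^\top$ lies in the ball, and $|K_{\Theta^*}-K|\le3\gamma\le1$ on $E$. Hence, for a constant $C'$,

$$
\mathbb E[\mathbf 1_E(K_{\hat\Theta}-K)^2]\le\pi\big(2(3\gamma)^{3/2}+\delta^6\big)\le(C'\delta^3)^2 .
$$

The inputs $x,x'$ are independent, $z$ vanishes outside $A_{j-1}$, and $\Sigma(z)\preceq I$. Cauchy–Schwarz therefore gives

$$
\big\|\mathbb E[K_{\hat\Theta}(x,x')z(x)z(x')^\top]-M_j(z)\big\|\le C'\delta^3 .
$$

Choose $\delta=\min\{\varepsilon/(6C\Lambda),\,1/(128C'S\Lambda^2)\}$, so that the right side is at most $\xi/2$. The integrand on the left is polynomially bounded, so fresh clients estimate its expectation within $\xi/2$. Symmetrizing gives the required $\hat M$. A union bound over the $m\le S$ layers completes the proof. $\square$

### A.6 Proof of Theorem 3

**Algorithm.** Let $C_1=Ck(1+C)+4$, and set

$$
\eta=\lambda=\frac{\varepsilon}{12},\qquad B=\frac1\tau\sqrt{\frac{3\chi}{\eta}},\qquad\kappa=\frac{\varepsilon}{48\,C\,C_1^m B^\Delta},
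$$

$$
R=\Big\lceil\frac{\chi}{2\xi}\Big\rceil,\qquad T=\Big\lceil\frac{(k+1)^m}{\kappa^2}\Big\rceil .
$$

Start with $u_1=(1,x)$. For $t=1,\dots,T$, run $\mathrm{Extract}(u_t)$ to obtain $\phi_t$ and $\omega_t$, and put

$$
A_t=\{x:\omega_t(x)\le3\chi/\eta,\ \|\phi_t(x)\|^2\le R/\eta\},
$$

$$
u_{t+1}=\big(u_t,\ \mathbf 1_{A_t}(1,x,\phi_t)^{\otimes\Delta}\big).
$$

Output the map $\phi$ returned by $\mathrm{Extract}(u_{T+1})$.

The dimension and norm of every $u_t$ are polynomial in the stated parameters. As in A.4, we may condition on all estimates being accurate.

**Extraction.** We have $\mu_\nu(z)=\mathbb E_D[\psi_\nu z]$, where $\psi_\nu(x)=\mathbb E_\nu[y\mid x]D_\nu(x)/D(x)$. By (4),

$$
\operatorname{tr}M(z)=\mathbb E\|\mu_\nu(z)\|^2\le\chi .
$$

The $(R+1)$-st eigenvalue is thus at most $2\xi$, and Lemma 1 applies in every round.

Also $\omega_t\ge0$, $\mathbb E_D\omega_t\le\chi+2R\xi\le3\chi$, and $\mathbb E_D\|\phi_t\|^2\le R$. Markov's inequality gives $D(A_t)\ge1-2\eta$.

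**A round with little progress.** Fix a neuron as in the theorem. Together with its ancestor neurons it forms a set $\mathcal A$ of size at most $(k+1)^m$.

For $g\in\mathcal A$, let $J_t(g)$ be the minimum of the ridge objective on $u_t$. It lies in $[0,1]$ and is nonincreasing in $t$. Summing the decrements shows that some $t\le T$ satisfies

$$
J_t(g)-J_{t+1}(g)\le\kappa^2\quad\text{for all }g\in\mathcal A.\tag{8}
$$

Fix this $t$. Let $\hat g=v\cdot\phi_t$ be the approximation from Lemma 1, and let $\hat g=g$ for input coordinates. Write

$$
r_g=g-\hat g,\qquad\langle\psi\rangle=\mathbb E_D[\mathbf 1_{A_t}\psi],\qquad e_g=\langle r_g^2\rangle .
$$

By Lemma 1(b), $|\hat g|\le B$ on $A_t$.

Let $P$ be a polynomial in these approximations, of degree at most $\Delta$ and weight at most $C$, and let $p=\mathbf 1_{A_t}P$. Then $|p|\le CB^\Delta$. By (1), $p$ is a linear form in the new block of $u_{t+1}$ with coefficient norm at most $C$. Adding a multiple $hp$ to the ridge predictor $\bar g$ gives, for every real $h$,

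$$
J_{t+1}(g)\le J_t(g)-2h\,\mathbb E_D[(g-\bar g)p]+2h^2C^2B^{2\Delta}.
$$

Optimizing $h$ and using (8) yields $|\mathbb E_D[(g-\bar g)p]|\le2CB^\Delta\kappa$. Since $\|\bar g-\hat g\|_D\le2\kappa$,

$$
|\langle r_gP\rangle|\le\theta:=4CB^\Delta\kappa\quad\text{for all }g\in\mathcal A.\tag{9}
$$

**Error propagation.** Lemma 2(c) and (9), applied to $q(\hat g)$, give

$$
\langle r_g^{2\Delta_0}\rangle\le Ce_g+\theta .\tag{10}
$$

This also holds for input coordinates, whose residuals are zero.

Let $g=G(g_1,\dots,g_k)\in\mathcal A$ and $P=P_G(\hat g_1,\dots,\hat g_k)$. Using (9) twice,

$$
e_g=\langle r_g(g-P)\rangle+\langle r_gP\rangle-\langle r_g\hat g\rangle\le\tfrac12e_g+\tfrac12\langle(g-P)^2\rangle+2\theta .
$$

Lemma 2(b) and (10) now give

$$
e_g\le C\sum_i\big((1+C)e_{g_i}+\theta\big)+4\theta\le C_1\big(\max_ie_{g_i}+\theta\big).
$$

By induction on depth, $e_g\le2C_1^m\theta=\varepsilon/6$ for all $g\in\mathcal A$.

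**The output.** The function $\mathbf 1_{A_t}\hat g$ is a linear form in $u_{t+1}$ with coefficient norm at most one. Thus $J_{T+1}(g)\le J_{t+1}(g)\le e_g+2\eta+\lambda$. Lemma 1(a) in the last round gives a vector $v$ with $\|v\|\le1$ and

$$
\|g-v\cdot\phi\|_D^2\le2J_{T+1}(g)+8\kappa^2\le\frac\varepsilon3+\frac\varepsilon2+\frac\varepsilon6=\varepsilon.\qquad\square
$$

### A.7 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** This is the classical reduction from pseudorandomness. If one-way functions exist, there is a family of polynomial-size circuits that no polynomial-time oracle algorithm distinguishes from a random function [4, 5]. Let $f$ be a random member of it.

In both cases of the theorem, all samples are independent, $x$ is uniform, and $y=f(x)$ with probability $3/4$. An oracle for $f$ suffices to simulate them.

Run the learner on the simulated samples and test its prediction on a fresh input. For a truly random function, the fresh input is unseen except with negligible probability, so the prediction is correct with probability $1/2+o(1)$. Success probability $2/3$ on the circuit family would distinguish the two. $\square$

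**Proof of Theorem 5.** Index the inputs as $x_{j,i}$ with $j\le m$ and $i\le w$. Draw $s_1,\dots,s_m$ independently and uniformly from $\{1,\dots,w\}$, and set

$$
g_j(x)=\prod_{i\le j}x_{i,s_i},\qquad f=g_m .
$$

By (2), the density of $(x,y,x',y')$ relative to the uniform distribution is

$$
1+\frac{yf(x)+y'f(x')}2+\frac{yy'f(x)f(x')}4+\frac1{4m^2}\sum_{j=1}^myy'g_j(x)g_j(x').\tag{11}
$$

Each nonconstant term is a multiple of a parity character. We say it has *level* $j$ if it involves $g_j$, so the terms involving $f$ have level $m$. The coefficients of the nonconstant terms sum to at most $3/2$.

Fix the protocol's randomness. Consider the simulated run in which queries of round $t$ are answered using only the constant term and the terms of level at most $t\ell$ in (11). The queries of round $t$ then depend only on $s_1,\dots,s_{(t-1)\ell}$.

Condition on this prefix, and fix a query $\psi$ of round $t$. Each omitted character is uniform over at least $w^\ell$ distinct orthonormal characters. By Bessel's inequality, its inner product with $\psi$ has mean square at most $w^{-\ell}$. By Minkowski's inequality, the error of the answer has mean square at most $\frac94w^{-\ell}$.

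Markov's inequality and a union bound show that all simulated answers are valid except with probability at most $3rU\iota^{-2}w^{-\ell}$. The actual oracle follows the simulation while it is valid, and answers exactly afterwards.

The simulated output $h:X\to\{\pm1\}$ depends only on $s_1,\dots,s_{r\ell}$. Since $m-r\ell\ge\ell$, Bessel's inequality gives $\mathbb E_s(\mathbb E_x[hf])^2\le w^{-\ell}$. Agreement on two thirds of the inputs means $\mathbb E_x[hf]\ge1/3$, which has probability at most $9w^{-\ell}$. Adding the two probabilities proves the first statement.

For the second, suppose layers $j_0+1,\dots,j_0+\ell$ are unperturbed, so that their terms disappear from the last sum in (11). In every round, answer using only the terms of level at most $j_0$. All queries and the output then depend only on $s_1,\dots,s_{j_0}$, while every omitted term has level at least $j_0+\ell$. The same estimates apply for any $r$. $\square$
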